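# Reweighted LS Estimators Can Miss the Root-n Rate at Every Cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Portnoy showed that deleting observations whose residuals exceed a fixed cut-off, and refitting by least squares, does not improve the rate of a slowly converging initial estimator. We determine how much can be gained when the cut-off may depend on the data in any way, provided it stays away from zero. The errors are symmetric with smooth power tails and infinite variance, the model has an intercept and bounded covariates with a bounded density, and the initial estimator ignores large errors. Take the least median of squares estimator and Cauchy errors. With three or more parameters, the best cut-off gives an error of exact order $n^{-4/9}$. With one parameter, rate $n^{-1/2}$ is attainable. With two, the probability that some cut-off gives an error below $n^{-1/2}$ tends to $7/9$. In every dimension, $n^{-4/9}$ is also the best rate for nonrandom monotone weights that do not degenerate near zero.

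## 1. Introduction

Suppose that

$$Y_i=x_i'\beta+u_i,\qquad i=1,\dots,n,\qquad \beta\in\mathbb R^p,$$

where the errors are i.i.d. with density $f$. Let $\hat\beta_0$ be an initial estimator with rate $n^{-\gamma}$, $0<\gamma<1/2$, and put $r_i=Y_i-x_i'\hat\beta_0$. The leading example is the least median of squares (LMS) estimator, for which $\gamma=1/3$. Write $\hat\beta(a)$ for the least squares (LS) estimator computed from the observations with $|r_i|\le a$. This "skipped" estimator was recommended by Rousseeuw and Leroy (1987).

He and Portnoy (1992) proved that, for fixed $a$, it inherits the rate $n^{-\gamma}$. They also suggested that the rate $n^{-1/2}$ should return if $a$ grows quickly enough with $n$. Gervini and Yohai (2002) later used a data-dependent cut-off to obtain full efficiency at normal errors. Further theory for one-step and iterated skipping is given by Welsh and Ronchetti (2002) and Johansen and Nielsen (2016). Čížek (2013) avoids the dependence on $\hat\beta_0$ by solving a second least trimmed squares problem. These papers analyze particular rules, and we know of no earlier lower bound that covers all rules for choosing the cut-off.

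We obtain such a bound by fixing any $a_0>0$ and studying

$$D_n=\min_{a\ge a_0}\|\hat\beta(a)-\beta\|.$$

This is the error made when the cut-off is chosen with knowledge of $\beta$. The errors are taken to be symmetric with $f(u)\sim c_0|u|^{-1-\alpha}$, $0<\alpha<2$. Examples are the Cauchy and slash laws, and a normal law with an arbitrarily small fixed amount of Cauchy contamination. Define

$$\kappa=\frac{1-2\gamma}{2+\alpha},\qquad \rho=\gamma+\alpha\kappa=\frac12-\Big(1-\frac\alpha2\Big)\kappa, \tag{1.1}$$

so that $\gamma<\rho<1/2$. The conditions of Section 2 ask in addition for a smooth $f$, an intercept, bounded covariates with a bounded density, and an initial estimator that ignores large errors and has a limit law without an atom at zero. Under them we prove the following.

- If $p\ge3$, then $n^\rho D_n$ has a limit law on $(0,\infty)$.
- If $p=2$, then $\mathbb P\{D_n\le Kn^{-1/2}\}\to(\alpha+4\gamma)/(2+\alpha)$ for every $K>0$. The exponent $-\log D_n/\log n$ has an explicit continuous limit law on $[\rho,1-\kappa]$.
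- If $p=1$, then $D_n=o_p(n^{-1/2})$.

Thus, for $p\ge2$, no rule for choosing $a\ge a_0$ has a rate exponent above $\rho$. We also show, for every $p$, that $n^{-\rho}$ is the best rate for nonrandom monotone weights that do not degenerate near zero. In particular, the suggestion of He and Portnoy fails for these errors, even in the location model.

An informal calculation explains the constants. For large $a$, the error of $\hat\beta(a)$ has a part inherited from $\hat\beta_0$, of order $n^{-\gamma}a^{-\alpha}$, and a sampling part, of order $n^{-1/2}a^{1-\alpha/2}$. They balance at $a=n^\kappa$, where both equal $n^{-\rho}$. As $a$ increases further, observations enter one at a time and $\hat\beta(a)$ performs a random walk with growing steps. On the line this walk crosses $\beta$, while in three dimensions it escapes. In the plane, with $\alpha=1$ and $\gamma=1/3$, it starts at distance $n^{-4/9}$ from $\beta$. By the time it has spread to distance $n^{-1/4}$, its steps are too long to find a disc of radius $n^{-1/2}$. The chance that planar Brownian motion reaches the inner circle first is

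$$\frac{4/9-1/4}{1/2-1/4}=\frac79 .$$

Normal limits for sums trimmed by modulus are well known; see Griffin and Pruitt (1987) and, for a functional version, Bazarova, Berkes and Horváth (2014). The planar hitting law is also classical [Spitzer (1958)]. The work here lies in following the path over all cut-offs, with an estimated center, at a resolution far finer than its spread.

**Remarks.** (1) The error $D_n$ can be attained up to $O_p(n^{-1/2})$ without knowing $\beta$. Let $\tilde\beta$ be root-$n$ consistent, for example the least absolute deviations estimator, and let $\hat a\ge a_0$ minimize $\|\hat\beta(a)-\tilde\beta\|$. Then $\|\hat\beta(\hat a)-\beta\|\le D_n+2\|\tilde\beta-\beta\|$. This rule serves only to show that the bounds are sharp.

(2) The results are asymptotic and concern a single reweighting step. They do not cover iterated reweighting or Newton steps.

## 2. The best rate for nonrandom weights

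The pairs $(x_i,u_i)$ are i.i.d., with $x_i$ independent of $u_i$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Condition F.** The density $f$ is even, positive and continuously differentiable, with $|f'(u)|\le Cf(u)/(1+|u|)$. As $u\to\infty$, $f(u)\sim c_0u^{-1-\alpha}$, where $c_0>0$ and $0<\alpha<2$.

**Condition W.** The functions $w_n:\mathbb R\to[0,1]$ are nonrandom and even. They are nonincreasing and left continuous on $[0,\infty)$, and $\inf_nw_n(a_0)>0$.

**Condition I.** For some constant $M$, let $\mathcal F_n$ be generated by $(x_i,u_i)I\{|u_i|\le M\}$, $i\le n$, and possibly by variables independent of the sample. There are $\mathcal F_n$-measurable vectors $\delta_n$ such that $\mathbb P\{\hat\beta_0-\beta=\delta_n\}\to1$ and $n^\gamma\delta_n\Rightarrow\tau$, where $0<\gamma<1/2$ and $\mathbb P\{\tau=0\}=0$.

**Condition X.** $x_i=(1,z_i')'$ and $\|x_i\|\le L$. If $p\ge2$, then $z_i$ has a bounded density on $\mathbb R^{p-1}$. In particular, $Q=Ex_ix_i'$ is positive definite.

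**Remark.** Under Conditions F and X, with $f'<0$ on $(0,\infty)$, the LMS estimator satisfies Condition I with $\gamma=1/3$. (Ties may be broken lexicographically.) Kim and Pollard (1990, Section 6) show that $n^{1/3}(\hat\beta_0-\beta)$ converges in law to the maximizer of a Gaussian process minus a quadratic form. Along a ray from the origin the process is a Brownian motion, so the maximum is positive and is not attained at zero.

For measurability, take $M>\operatorname{med}|u|+2L$. With probability tending to one, all minimizers lie within distance 1 of $\beta$, and throughout that ball the median absolute residual is below $M-L$. Observations with $|u_i|>M$ have absolute residuals above $M-L$ there, so their values do not affect the criterion.

Condition I also covers an estimator computed from an independent pilot sample, if it has the stated limit behavior.

Conditions F, I and X are assumed from now on. We replace $\hat\beta_0-\beta$ by $\delta_n$. After a change on an event of vanishing probability, we may suppose that $\delta_n$ lies in $\Delta=\{\delta:\|\delta\|\le n^{-\gamma}\log n\}$. We take $n$ so large that $L\|\delta\|\le\min(1,a_0/2)$ on $\Delta$. Put $A=n^\kappa$ and $\sigma=n^{1-\rho}$. By (1.1),

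$$\sigma^2=nA^{2-\alpha},\qquad \sigma=n^{1-\gamma}A^{-\alpha},\qquad A^{2+\alpha}=n^{1-2\gamma},\qquad \kappa<\tfrac12<1-\rho<\tfrac1\alpha. \tag{2.1}$$

Let $b=\omega_nA$, where $\omega_n$ is any sequence with $\omega_n\to\infty$ and $\omega_n\le\log n$. Define

$$S(a)=\sum_ix_iu_iI\{|r_i|\le a\},\qquad U(a)=\sum_ix_iu_iI\{|u_i|\le a\},$$

$$G(a)=\sum_ix_ix_i'I\{|r_i|\le a\},\qquad h(a,\delta)=E\,xuI\{|u-x'\delta|\le a\}.$$

Then $\hat\beta(a)-\beta=G(a)^{-1}S(a)$. For $a\ge a_0$, every observation with $|u_i|\le a_0/2$ is retained. Hence, with probability tending to one,

$$c\|S(a)\|\le n\|\hat\beta(a)-\beta\|\le C\|S(a)\|\qquad\text{for all }a\ge a_0. \tag{2.2}$$

The first lemma adapts the covering argument of He and Portnoy (1992) to growing cut-offs.

**Lemma 2.1.** *Uniformly in $a\ge0$ and $\delta\in\Delta$,*

$$h(a,\delta)=2af(a)\{Q\delta+O(\|\delta\|^2)\}. \tag{2.3}$$

*Moreover, $\sup_{0\le a\le b}\|S(a)-U(a)-nh(a,\delta_n)\|=o_p(\sigma)$.*

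**Proof.** Put $q=x'\delta$. By symmetry,

$$\int_{q-a}^{q+a}uf(u)\,du=\operatorname{sgn}(q)\int_{|a-|q||}^{a+|q|}uf(u)\,du .$$

In the second integral $|u-a|\le|q|$, so $f(u)=f(a)(1+O(|q|))$. The right side is therefore $2aqf(a)(1+O(|q|))$, which gives (2.3).

For $(a,\delta)\in[0,b]\times\Delta$, consider the summand

$$xu\big(I\{|u-x'\delta|\le a\}-I\{|u|\le a\}\big).$$

It has mean $h(a,\delta)$ and vanishes unless $\big||u|-a\big|\le L\|\delta\|$. Thus it is bounded by $Cb$, and its second moment is at most $C\|\delta\|b^{2-\alpha}$.

Divide $[0,b]\times\Delta$ into polynomially many cells of diameter at most $n^{-2}$, and select a point in each. By Bernstein's inequality, with probability tending to one the centered sums at all these points are bounded by

$$\{(n^{1-\gamma}b^{2-\alpha}\log n)^{1/2}+b\}\log^2n=o(\sigma).$$

The probability that a given observation's summand varies over a given cell is $O(n^{-2})$. So the probability that more than $\log n$ summands vary over the cell is at most $(C/n)^{\log n}$. With probability tending to one, the centered sum therefore oscillates by at most $Cb\log n=o(\sigma)$ on every cell. □

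Let $B$ be a standard Brownian motion in $\mathbb R^p$, independent of $\tau$, and set

$$Z(t)=2c_0t^{-\alpha}\tau+Q^{-1/2}B(v(t)),\qquad v(t)=\frac{2c_0t^{2-\alpha}}{2-\alpha},\qquad t>0.$$

**Lemma 2.2.** (i) *On each interval $[t_1,t_2]\subset(0,\infty)$, the processes $S(tA)/\sigma$ and $n^\rho(\hat\beta(tA)-\beta)$ converge weakly to $QZ(t)$ and $Z(t)$, respectively.*

(ii) *For every $K$,*

$$\lim_{t\downarrow0}\limsup_n\mathbb P\Big\{\min_{a_0\le a\le tA}\|S(a)\|\le K\sigma\Big\}=0.$$

(iii) *$S(b)/(\sigma\omega_n^{1-\alpha/2})\Rightarrow N(0,v(1)Q)$.*

**Proof.** By Doob's inequality, the terms with $|u_i|\le M$ contribute $O_p(n^{1/2})=o_p(\sigma)$ to $U(a)$, uniformly in $a$.

Now condition on $\mathcal F_n$ and all the $|u_i|$. The vectors $x_i\operatorname{sgn}u_i$ with $|u_i|>M$ are then i.i.d., bounded and centered, with covariance $Q$. Their contribution to $U(tA)/\sigma$ is a martingale in $t\in[0,t_2]$, with jumps $O(A/\sigma)=o(1)$ and covariance

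$$\sigma^{-2}Q\sum_iu_i^2I\{M<|u_i|\le tA\}\to_pv(t)Q.$$

The convergence follows from Chebyshev's inequality, since $nA^{-\alpha}\to\infty$. By the functional central limit theorem, applied conditionally, $U(tA)/\sigma$ and $n^\gamma\delta_n$ converge jointly to the independent limits $Q^{1/2}B(v(t))$ and $\tau$. Part (i) now follows from Lemma 2.1, (2.1) and the convergence $G(tA)/n\to_pQ$, which is uniform in $t\ge t_1$.

For $a\ge a_0$ we have $af(a)\ge ca^{-\alpha}$. Hence, for $t\le1$,

$$\min_{a_0\le a\le tA}\frac{\|S(a)\|}\sigma\ge ct^{-\alpha}\|n^\gamma\delta_n\|-\sup_{a\le A}\frac{\|U(a)\|}\sigma-o_p(1).$$

The supremum is $O_p(1)$ and $\tau\ne0$ almost surely, which proves (ii).

Finally, $nh(b,\delta_n)=O_p(\sigma\omega_n^{-\alpha})$. So (iii) follows from Lemma 2.1 and Lindeberg's theorem for $U(b)$. □

Let $\hat\beta_w$ be the weighted LS estimator with weights $w_n(r_i)$. Condition W admits skipping, Huber and bisquare weights, with any nonrandom tuning constants bounded away from zero.

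**Theorem 2.1.** *Under Conditions F, W, I and X, for every $p\ge1$ and every sequence $\varepsilon_n\to0$,*

$$\mathbb P\{\|\hat\beta_w-\beta\|\le\varepsilon_nn^{-\rho}\}\to0 .$$

*The rate $n^{-\rho}$ is attained by skipping at $a=n^\kappa$.*

**Proof.** The last statement is contained in Lemma 2.2(i). Write $w=w_n$ as $w(r)=\mu[|r|,\infty]$, where $\mu$ is a measure on $[0,\infty]$ of mass at most 1. Put

$$S_w=\sum_ix_iu_iw(r_i),\qquad U_w=\sum_ix_iu_iw(u_i),\qquad d=n\int_{[0,b]}h(a,\delta_n)\,d\mu(a).$$

For $a>b$,

$$E\big(\|S(a)-U(a)\|\mid\mathcal F_n\big)\le Cn\|\delta_n\|b^{-\alpha}=o_p(\sigma).$$

Integrating over $a$ and using Lemma 2.1 gives $S_w=U_w+d+o_p(\sigma)$. Also $\|\hat\beta_w-\beta\|\ge\|S_w\|/(nL^2)$. It is therefore enough to prove that $\mathbb P\{\|U_w+d\|\le y\}\to0$ for each nonrandom sequence $y$ with $n^{1/2}\le y=o(\sigma)$. Passing to subsequences, we may suppose that

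$$\Lambda_n=nE\min\{1,u^2w(u)^2/y^2\}$$

either tends to infinity or is bounded.

(i) Suppose that $\Lambda_n\to\infty$. For independent symmetric variables $X_i$, the inequality of Esseen (1968) gives

$$\sup_s\mathbb P\Big\{\Big|\sum X_i-s\Big|\le y\Big\}\le C\Big(\sum E\min\{1,X_i^2/y^2\}\Big)^{-1/2}.$$

Given $\mathcal F_n$, the first coordinate of $U_w+d$ is a constant plus the sum of the i.i.d. symmetric variables $u_iw(u_i)$ with $|u_i|>M$. With probability tending to one there are at least $cn$ of them. The bound is then at most $C(\Lambda_n-M^2)^{-1/2}$, which tends to zero.

(ii) Suppose that $\Lambda_n$ is bounded. For $a\ge1$, the event $a/2\le|u|\le a$ has probability at least $ca^{-\alpha}$, and on it $|u|w(u)\ge aw(a)/2$. Thus $\min\{1,a^2w(a)^2/y^2\}\le C_1a^\alpha/n$ for some $C_1$. With $a_1=(n/(2C_1))^{1/\alpha}$, it follows that

$$a^2w(a)^2\le C_1y^2a^\alpha/n\le y^2,\qquad1\le a\le a_1. \tag{2.4}$$

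The terms of $U_w$ with $|u_i|\le a_1$ are therefore centered with total second moment at most $L^2y^2\Lambda_n$. There are $O_p(1)$ other terms, and they are bounded by $Lw(a_1)\max_i|u_i|=O_p(y)$. So $U_w=O_p(y)=o_p(\sigma)$.

Taking $a=A$ in (2.4) gives $w(A)\le Cy/\sigma\to0$. Hence $\mu[a_0,A)\ge c$ for large $n$, and (2.3) yields

$$\|d\|\ge cnA^{-\alpha}\|\delta_n\|=c\sigma\|n^\gamma\delta_n\|.$$

Since $\tau\neq0$ almost surely, $\mathbb P\{\|U_w+d\|\le y\}\to0$ in this case also. □

## 3. The best data-dependent cut-off

It remains to follow $S(a)$ for $a\ge b$. We first make a small change in the law of the observations involved.

Let $J=\{i:|r_i|>b\}$ and $N=|J|$. Comparing $J$ with the sets $\{i:|u_i|>b\pm1\}$ and using (2.1), we obtain

$$\frac N{nb^{-\alpha}}\to_p\frac{2c_0}\alpha,\qquad \frac{N\|\delta_n\|^2}{b^2}=O_p(\omega_n^{-2-\alpha})=o_p(1). \tag{3.1}$$

Let $\mathcal G_n$ be generated by $\mathcal F_n$, $J$ and the observations outside $J$. Once $b>M+1$, the pairs $(x_i,r_i)$, $i\in J$, are i.i.d. given $\mathcal G_n$, with law $P_{\delta_n}$, where

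$$P_\delta(dx,dr)\propto f(r+x'\delta)I\{|r|>b\}\,dr\,\mathbb P(x_1\in dx).$$

By Condition F, $dP_\delta/dP_0=1+O(\|\delta\|/b)$ uniformly, so the Kullback–Leibler divergence is $O(\|\delta\|^2/b^2)$. By (3.1) and Pinsker's inequality, drawing these $N$ pairs from $P_0$ instead changes the probability of any event by $o(1)$. We call the result the *modified model*. In it we still put $u_i=r_i+x_i'\delta_n$.

Under $P_0$, the variables $x$, $\operatorname{sgn}r$ and $|r|$ are independent. Let $R_1<\dots<R_N$ be the ordered values of $|r_i|$, $i\in J$, and let $\zeta_k$ be the corresponding values of $x_i\operatorname{sgn}r_i$. Let $\mathcal H_n$ be generated by $\mathcal G_n$ and the $R_k$. Given $\mathcal H_n$, the $\zeta_k$ are i.i.d., bounded and centered, with covariance $Q$. The values taken by $S(a)$ for $a\ge b$ are

$$S_0=S(b),\qquad S_m=S_0+\sum_{k\le m}(R_k\zeta_k+\zeta_k\zeta_k'\delta_n),\quad1\le m\le N.$$

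Put

$$T_m=\sum_{k\le m}R_k^2,\qquad T(a)=\sum_kR_k^2I\{R_k\le a\},\qquad\lambda(s)=\frac{1+(2-\alpha)s}2 .$$

Note that $\lambda(\kappa)=1-\rho$, and that $\lambda(s)>s$ for $s<1/\alpha$. For fixed $s\in(\kappa,1/\alpha)$,

$$\|S_0\|=n^{\lambda(\kappa)+o_p(1)},\qquad T(n^s)=n^{2\lambda(s)+o_p(1)}. \tag{3.2}$$

The first relation follows from Lemma 2.2(iii). For the second, the mean of $T(n^s)$ given $N$ has order $Nb^\alpha n^{(2-\alpha)s}$, which has order $n^{2\lambda(s)}$ by (3.1). Its variance is at most $n^{2s}$ times its mean, so Chebyshev's inequality applies.

**Lemma 3.1.** *The modified model can be constructed together with a Brownian motion $B_Q$ of covariance $Q$, independent of $\mathcal H_n$, so that with probability tending to one*

$$\|S_m-S_0-B_Q(t)\|\le R_m\log^2n\qquad\text{for all }1\le m\le N,\ T_{m-1}\le t\le T_m. \tag{3.3}$$

**Proof.** By Zaitsev (1998), bounded centered i.i.d. vectors $\zeta_k$ with covariance $Q$ can be constructed together with i.i.d. $N(0,Q)$ vectors $g_k$ so that

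$$E_n=\max_{m\le n}\Big\|\sum_{k\le m}(\zeta_k-g_k)\Big\|=O_p(\log n).$$

Take this construction independent of $\mathcal H_n$. Since the $R_k$ increase, summation by parts gives

$$\Big\|\sum_{k\le m}R_k(\zeta_k-g_k)\Big\|\le2R_mE_n.$$

By Doob's inequality and (3.1),

$$\max_{m\le N}\Big\|\sum_{k\le m}(\zeta_k\zeta_k'-Q)\delta_n\Big\|=O_p(N^{1/2}\|\delta_n\|)=o_p(b).$$

Since $R_m>b$, we have, uniformly in $m$,

$$S_m-S_0=\sum_{k\le m}R_k(g_k+Q\delta_n/R_k)+R_mO_p(\log n).$$

Given $\mathcal H_n$, the law of $(g_k+Q\delta_n/R_k)_{k\le N}$ is within total variation distance $CN^{1/2}\|\delta_n\|/b=o_p(1)$ of the law of $(g_k)_{k\le N}$. By maximal coupling, the shifted vectors coincide, with probability tending to one, with vectors $g_k^*$ that are conditionally i.i.d. $N(0,Q)$.

Set $B_Q(T_m)=\sum_{k\le m}R_kg_k^*$. Interpolate by independent Brownian bridges, and continue independently after $T_N$. Given $\mathcal H_n$, this process is a Brownian motion of covariance $Q$. The probability that it oscillates by more than $R_m\log n$ on some interval $[T_{m-1},T_m]$ is at most $Cn\exp(-c\log^2n)$. □

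The approximation (3.3) cannot decide whether the walk hits a ball smaller than its steps. The next lemma handles that range.

**Lemma 3.2.** *Let $p\ge2$ and $\varepsilon>0$, and let $y=y_n>0$ be nonrandom. In the modified model,*

$$\mathbb P\{\|S_m\|\le y\text{ for some }m\ge1\text{ with }R_m>n^\varepsilon y\}\to0.$$

**Proof.** Call $m$ an *approach* if $\|S_{m-1}\|\le3LR_m$. Since $\|S_m-S_{m-1}\|\le2LR_m$, any $m$ as in the statement is an approach.

(i) We first count the approaches. At an approach $\|S_m\|\le5LR_m$, so (3.3) gives $\|S_0+B_Q(T_m)\|\le2R_m\log^2n$ for large $n$. Consider two coordinates of $B_Q(T_m)$. Their density is at most $C/T_m$, so the expected number of indices satisfying the last inequality, given $\mathcal H_n$, is at most

$$C\log^4n\sum_m\frac{R_m^2}{T_m}\le C\log^4n\,\Big(1+\log\frac{T_N}{T_1}\Big)=O_p(\log^5n).$$

Here we used $T_1\ge1$, $T_N\le nR_N^2$ and $R_N=O_p(n^{1/\alpha})$. With probability tending to one, there are thus at most $\log^6n$ approaches.

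(ii) Condition on $\mathcal H_n$, on $\zeta_1,\dots,\zeta_{m-1}$ and on the sign of the $m$th residual. The next step is $u(z)(1,z')'$, where $u(z)=\pm R_m+(1,z')\delta_n$ and $z$ has the density in Condition X. Suppose that both $z$ and $\tilde z$ give $\|S_m\|\le y$. Then

$$|u(z)-u(\tilde z)|\le2y,\qquad\|u(z)z-u(\tilde z)\tilde z\|\le2y.$$

Since $|u(z)|\ge R_m/2$, it follows that $\|z-\tilde z\|\le4(1+L)y/R_m$. When $R_m>n^\varepsilon y$, the conditional probability that $\|S_m\|\le y$ is therefore at most $C(y/R_m)^{p-1}\le Cn^{-\varepsilon}$.

Whether $m$ is among the first $\log^6n$ approaches is determined by the conditioning variables. Summing over $m$, we bound the probability in the lemma by $Cn^{-\varepsilon}\log^6n+o(1)$. □

We use three standard facts about Brownian motion; see Mörters and Peres (2010).

(B1) If $p\ge3$, the probability that $\xi+B_Q$ ever comes within $y$ of the origin is at most $C(y/\|\xi\|)^{p-2}$. The probability that it does so at or after time $t$ is at most $C(y/\sqrt t)^{p-2}$, whatever $\xi$ is.

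(B2) Let $p=2$, $\|\xi\|=n^{\lambda_1+o(1)}$, $y=n^{\lambda_0+o(1)}$ and $t=n^{2\lambda_2+o(1)}$, with $\lambda_0<\lambda_1<\lambda_2$. The probability that $\xi+B_Q$ comes within $y$ of the origin by time $t$ tends to $(\lambda_2-\lambda_1)/(\lambda_2-\lambda_0)$. This follows from the logarithmic exit formula for an annulus, because the exit time from a disc of radius $R$ has order $R^2$. The matrix $Q$ changes the radii only by constant factors.

(B3) If $p\ge2$, Brownian motion almost surely avoids the origin at all positive times. The same is then true of $Z$, by the Cameron–Martin theorem applied given $\tau$ on each interval $[t_1,t_2]\subset(0,\infty)$.

**Theorem 3.1.** *Assume Conditions F, I and X.*

(a) *If $p\ge3$, then $n^\rho D_n\Rightarrow\min_{t>0}\|Z(t)\|$, and this limit is almost surely positive and finite.*

(b) *If $p=2$ and $\rho<\theta<1-\kappa$, then for every nonrandom sequence $\eta_n=n^{-\theta+o(1)}$,*

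$$\mathbb P\{D_n\le\eta_n\}\to H(\theta)=\frac{(2-\alpha)(1-\kappa-\theta)}{1-\alpha+\alpha\theta}.$$

*The function $H$ decreases continuously from $H(\rho)=1$ to $H(1-\kappa)=0$, and $H(1/2)=(\alpha+4\gamma)/(2+\alpha)$.*

(c) *If $p=1$, then $D_n=O_p(n^{\kappa-1})=o_p(n^{-1/2})$.*

**Proof.** Probabilities concerning the $S_m$ are computed in the modified model, on the event (3.3). Facts (B1) and (B2) are applied given $\mathcal H_n$.

(a) Fix $K>0$, and put $y=K\sigma$ and $s=1-\rho$. By (2.1), we can choose $\varepsilon>0$ with $s-\varepsilon>\kappa$ and $\lambda(s-\varepsilon)>s+2\varepsilon$. Lemma 2.2(iii) gives $\|S_0\|/y\to_p\infty$. For $m\ge1$, the event $\|S_m\|\le y$ can occur in three ways.

- If $R_m\le n^{s-\varepsilon}$, then $\|S_0+B_Q(T_m)\|\le2y$. The probability that this happens for some $m$ tends to zero by the first bound in (B1).
- If $n^{s-\varepsilon}<R_m\le n^\varepsilon y$, then $S_0+B_Q$ is within $n^{s+2\varepsilon}$ of the origin at a time after $T(n^{s-\varepsilon})$. This has probability tending to zero by (3.2) and the second bound in (B1).
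- If $R_m>n^\varepsilon y$, Lemma 3.2 applies.

Thus $\mathbb P\{\min_{a\ge b}\|S(a)\|\le K\sigma\}\to0$. Since $\omega_n$ may increase arbitrarily slowly,

$$\lim_{t\to\infty}\limsup_n\mathbb P\Big\{\min_{a\ge tA}\|S(a)\|\le K\sigma\Big\}=0.$$

Together with Lemma 2.2(ii) and (2.2), this shows that cut-offs outside $[t_1A,t_2A]$ affect $\min(K,n^\rho D_n)$ with arbitrarily small limiting probability, when $t_1$ is small and $t_2$ is large. Lemma 2.2(i) then gives the stated convergence.

The process $Z$ is continuous and, by (B3), never zero. Its norm tends to infinity as $t\downarrow0$ because $\tau\ne0$, and as $t\to\infty$ by transience. So its minimum norm is attained and is positive.

(b) Put $s=1-\theta\in(\kappa,1-\rho)$. By (2.2), it suffices to show that

$$\pi_n=\mathbb P\Big\{\min_{a\ge a_0}\|S(a)\|\le y\Big\}\to H(\theta)$$

for every sequence $y=n^{s+o(1)}$. Since $y=o(\sigma)$, Lemma 2.2 and (B3) give, for each fixed $t$,

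$$\mathbb P\Big\{\min_{a_0\le a\le tA}\|S(a)\|\le y\Big\}\to0.$$

Choose $\omega_n\to\infty$ so slowly that this remains true with $t=\omega_n$. Then only $S_1,\dots,S_N$ need to be considered. Let $\varepsilon>0$ be small.

If $S_0+B_Q$ comes within $y/2$ of the origin by time $T(n^{s-\varepsilon})$, then (3.3) gives $\|S_m\|\le y$ for some $m$. Hence, by (3.2) and (B2),

$$\liminf_n\pi_n\ge\frac{\lambda(s-\varepsilon)-\lambda(\kappa)}{\lambda(s-\varepsilon)-s}.$$

Conversely, suppose that $\|S_m\|\le y$. By Lemma 3.2 we may assume that $R_m\le n^\varepsilon y\le n^{s+2\varepsilon}$. Then $S_0+B_Q$ comes within $n^{s+3\varepsilon}$ of the origin by time $T(n^{s+2\varepsilon})$. Therefore

$$\limsup_n\pi_n\le\frac{\lambda(s+2\varepsilon)-\lambda(\kappa)}{\lambda(s+2\varepsilon)-s-3\varepsilon}.$$

As $\varepsilon\downarrow0$, both bounds tend to $(2-\alpha)(s-\kappa)/(1-\alpha s)=H(\theta)$. The stated properties of $H$ follow from (1.1).

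(c) When $p=1$, the process $Z$ almost surely takes both signs on $[1,\infty)$. By Lemma 2.2(i), the limiting probability that $S$ changes sign on $[A,tA]$ is arbitrarily close to one for large $t$. In this range there are almost surely no ties among the $|r_i|$, since the observations with $|u_i|>M$ are independent and continuously distributed given $\mathcal F_n$. Each jump of $S$ is thus at most $tA+1$ in size, and so $|S|\le tA+1$ at a change of sign. Now apply (2.2). □

For the LMS estimator with $\alpha=1$, we have $\kappa=1/9$, $\rho=4/9$ and $H(\theta)=8/(9\theta)-1$. In particular, $H(1/2)=7/9$.

**Remark.** Theorem 2.1 lets the shape of the weights vary, and Theorem 3.1 lets the cut-off depend on the data. No such lower bound holds if the whole shape may depend on the data.

To see this, note that as $t\to\infty$ the vectors $QZ(t^j)/v(t^j)^{1/2}$, $j=1,\dots,k$, converge in law to independent $N(0,Q)$ vectors. Taking first $k$ and then $t$ large in Lemma 2.2(i), we find that $\{S(a):a\ge A\}$ meets every open orthant with probability tending to one. Its convex hull then contains zero. By Carathéodory's theorem, $\sum_{j=1}^{p+1}q_jS(a_j)=0$ for some cut-offs $a_j\ge A$ and some probability vector $(q_j)$. The monotone weights $w(r)=\sum_jq_jI\{|r|\le a_j\}$ give $\hat\beta_w=\beta$. The device of Remark (1) in Section 1, applied to weights of this form, therefore attains rate $n^{-1/2}$ in every dimension.
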